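# A short proof of consistency for joint sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian graphical models (GGMs) observed under several conditions can be estimated together through a concave penalty on the total strength of each edge. Chun, Zhang and Zhao (2015) showed that the resulting criterion has a local minimizer with Frobenius error of order $\sqrt{(p+q)\log p/n}$. We give a short, self-contained proof of this theorem. It uses one derivative along the segment from the estimate to the truth, an exact formula for a difference of inverses, and the chi-square moment generating function. It needs no expansion of the log determinant, no imported concentration inequality, and no case analysis of the penalties. The rate holds for every local minimizer in a ball of fixed radius, and sparsistency follows from the same formula.

**Keywords:** Gaussian graphical models; joint sparsity; nonconvex penalty; consistency; sparsistency

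## 1 Introduction

Gene networks from related tissues tend to lack the same edges, and a penalty that groups each edge across tissues can exploit this. When the penalty is nonconvex, the basic theoretical question is whether the criterion has a local minimizer close to the true precision matrices.

The standard argument is due to Rothman et al. (2008), who studied one graph with a lasso penalty. They expanded the log determinant to second order, bounded an integral of Kronecker products, and applied a large deviation lemma of Bickel and Levina (2008) to control the criterion on a shrinking sphere. Lam and Fan (2009) carried this approach to nonconvex penalties, and Guo et al. (2011) to several graphs with a square root penalty. Later, Chun et al. (2015) extended it to three families of penalties, taking the likelihood bounds from Guo et al. Their Theorem 1 is our subject. Compact treatments of the lasso case appear in Janková and van de Geer (2018) and Rigollet and Hütter (2023). More recently, Tugnait (2025) applied the technique of Rothman et al. to nonconvex group penalties.

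The work closest to ours pairs a first-order optimality condition with the estimation error. Loh and Wainwright (2015) did this under restricted strong convexity, with a side constraint and a weakly convex penalty of finite slope at zero. The last requirement excludes the bridge penalty. Sun et al. (2017) did it for weighted graphical lasso problems, bounding the curvature term by vectorization and the mean value theorem.

We borrow the first-order idea and find that the present problem needs very little else. The curvature term is exactly a squared Frobenius norm. Moreover, a step toward the truth shrinks each false edge proportionally, so the penalty enters only through two bounds on its slope.

Section 2 describes the estimator and states the results. Section 3 compares the proof with earlier ones and examines the conditions on the tuning parameters. Section 4 concludes, and the proofs are in the Appendix.

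## 2 Error bounds for multiple GGMs with joint sparsity

We set up the problem, state a deterministic bound, and then give its asymptotic consequences.

### 2.1 Brief review of the estimator

Fix the number of conditions $T$. Under condition $t$ we observe independent vectors $X^{t,i}\sim N_p(0,\Sigma_0^t)$, $i=1,\dots,n_t$, where $p\ge2$. Put

$$
\Omega_0^t=(\Sigma_0^t)^{-1},\qquad S^t=\frac1{n_t}\sum_i X^{t,i}(X^{t,i})',\qquad W^t=S^t-\Sigma_0^t,\qquad n=\min_t n_t .
$$

For a collection $\Omega=\{\Omega^t\}_{t=1}^T$ of symmetric matrices, write $\|\Omega\|_F^2=\sum_t\|\Omega^t\|_F^2$ and $|\omega_{jk}|_1=\sum_t|\omega^t_{jk}|$. The operator norm is denoted by $\|\cdot\|$.

Let $\mathbf E$ be the set of ordered pairs $j\ne k$ at which some $\Omega_0^t$ is nonzero. Let $\mathbf A$ be the set of remaining off-diagonal pairs, the absent edges. Set

$$
q=|\mathbf E|,\qquad h=\sqrt{\frac{\log p}{n}},\qquad r_n=h\sqrt{p+q}.
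$$

The criterion, defined on positive definite collections, is

$$
Q(\Omega)=\sum_{t=1}^T w_t\left\{\operatorname{tr}(S^t\Omega^t)-\log\det\Omega^t\right\}+\lambda\sum_{j\ne k}f(|\omega_{jk}|_1),\tag{1}
$$

where $w\le w_t\le1$ for a constant $w>0$. Chun et al. display their likelihood with factors $n_t/2$, but their proof and their range for $\lambda$ refer to the normalized form $w_t=1$. Section 3.2 shows that normalization is necessary. Our weights also cover $w_t=n_t/\max_s n_s$ when the sample sizes are comparable.

The regularity conditions are those of Chun et al., with positive constants $\xi_1,\xi_2,\xi_3$.

1. All eigenvalues of every $\Omega_0^t$ lie in $[\xi_1,\xi_2]$.
2. All nonzero off-diagonal entries of every $\Omega_0^t$ have absolute value at least $\xi_3$.

### 2.2 Nonconvex penalty functions and a deterministic bound

The three penalties of Chun et al. are the continuous functions on $[0,\infty)$ given by

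$$
f(0)=0,\qquad f'(x)=c_\nu\max(x,\varepsilon)^{-\nu}\quad(x>0),
$$

with the following parameters.

| Penalty | $\nu$ | $c_\nu$ | $\varepsilon$ |
|---|---|---|---|
| $f_1$ (bridge) | $0<\nu<1$ | $1-\nu$ | $0$ |
| $f_2$ (truncated log) | $\nu=1$ | $1$ | positive |
| $f_3$ (truncated inverse polynomial) | $\nu>1$ | $\nu-1$ | positive |

We keep $\nu$ fixed and allow $\varepsilon$ to depend on $n$. In every case $f'$ is positive and nonincreasing, and $f'(x)\le K:=c_\nu(\xi_3/2)^{-\nu}$ for $x\ge\xi_3/2$.

Given a constant $x_0>0$, define

$$
\mathcal B=\{\Omega:\|\Omega-\Omega_0\|_F\le\rho\},\qquad \rho=\frac{\min(\xi_1,\xi_3,x_0)}{2\sqrt T}.
$$

On this ball, $\|\Omega^t-\Omega_0^t\|\le\rho$ and $|\omega_{jk}-\omega_{0,jk}|_1\le\sqrt T\rho$. Hence every $\Omega\in\mathcal B$ satisfies

$$
\tfrac12\xi_1 I\preceq\Omega^t\preceq2\xi_2I,\qquad |\omega_{jk}|_1\ge\tfrac12\xi_3\ \text{ on }\mathbf E,\qquad |\omega_{jk}|_1\le x_0\ \text{ on }\mathbf A.\tag{2}
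$$

In particular, $Q$ is continuous on the compact set $\mathcal B$ and attains a minimum there.

**Proposition 1.** *Assume conditions 1 and 2. Let $0\le\tau\le\lambda f'(x_0)$ and $Z=\{\sum_{t,j,k}(|W^t_{jk}|-\tau)_+^2\}^{1/2}$. Every local minimizer $\hat\Omega$ of the restriction of $Q$ to $\mathcal B$, including any on the boundary, satisfies*

$$
\|\hat\Omega-\Omega_0\|_F\le R:=\frac{2\xi_2^2}{w}\left\{Z+\tau\sqrt{T(p+q)}+\lambda K\sqrt{Tq}\right\}.
$$

The three terms are the noise above the level $\tau$, the noise below that level on the diagonal and the true edges, and the bias due to the penalty. Only $Z$ is random.

### 2.3 Consistency and sparsistency

**Theorem 1.** *Assume conditions 1 and 2 and $r_n\to0$. Suppose that*

$$
\Lambda_1\sqrt{\frac{\log p}{n}}\le\lambda\le\Lambda_2\sqrt{\Big(1+\frac pq\Big)\frac{\log p}{n}}
$$

*for positive constants $\Lambda_1,\Lambda_2$, where $\Lambda_1$ is large enough that, for some constant $x_0>0$ and all large $n$,*

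$$
\Lambda_1f'(x_0)\ge3/\xi_1.\tag{3}
$$

*Let $\hat\Omega$ minimize $Q$ over $\mathcal B$. Then $\hat\Omega$ is a local minimizer of the unconstrained criterion (1) with probability tending to one, and*

$$
\sum_{t=1}^T\|\hat\Omega^t-\Omega_0^t\|_F=O_p\left(\sqrt{\frac{(p+q)\log p}{n}}\right).
$$

*This rate holds simultaneously for all local minimizers of (1) in $\mathcal B$.*

When $q=0$, the upper bound on $\lambda$ is void. Chun et al. also need $\Lambda_1$ to be large: their proof takes $\Lambda_1>C_1$ for an unspecified constant $C_1$. Inequality (3) gives an explicit threshold. It holds for every $\Lambda_1>0$ if $\varepsilon=0$ or $\varepsilon\to0$, by taking $x_0$ small. For fixed $\varepsilon>0$, it holds with $x_0=\varepsilon$ once $\Lambda_1\ge3\varepsilon^\nu/(c_\nu\xi_1)$.

Their proof of sparsistency further takes $\varepsilon$ sufficiently small for $f_2$ and $f_3$. We state this as $\varepsilon\to0$, since Section 3.2 shows that no fixed $\varepsilon>0$ suffices in general.

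**Theorem 2.** *In the setting of Theorem 1, let $\varepsilon=0$ or $\varepsilon\to0$. Suppose that $\sum_t\|\hat\Omega^t-\Omega_0^t\|^2=O_p(\eta_n)$ and $h+\sqrt{\eta_n}=O(\lambda)$. Then, with probability tending to one, $|\hat\omega_{jk}|_1=0$ for all $(j,k)\in\mathbf A$ and $|\hat\omega_{jk}|_1>0$ for all $(j,k)\in\mathbf E$.*

## 3 Discussion

### 3.1 Comparison with earlier proofs

The table compares our proof of Theorem 1 with that of Chun et al., including the steps they take from Guo et al. and Rothman et al.

| Step | Earlier proof | Present proof |
|---|---|---|
| Curvature | Taylor expansion, integral remainder, Kronecker eigenvalues | $\Sigma_0-\hat\Sigma=\Sigma_0(\hat\Omega-\Omega_0)\hat\Sigma$ |
| Noise | Cited large deviation lemma; diagonal and off-diagonal bounds | One moment bound, proved in full |
| Penalty | A lemma for $f_1$; another argument for $f_2,f_3$ | Monotonicity of $f'$ |
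| Localization | Positivity on a sphere of radius $Mr_n$, $M$ large | A minimizer over one fixed ball |

Compared with the first-order arguments of Loh and Wainwright and of Sun et al., we use no Hessian and never weigh the concavity of the penalty against the convexity of the likelihood. The moment bound also covers bounded $p$. In that case the event $\max|W^t_{jk}|\le Ch$, on which the earlier proof works, does not have probability tending to one.

The individual tools are classical. The formula for a difference of inverses is the resolvent identity. Reducing a sample covariance to two sums of squares is a device used by Bickel and Levina (2008) and Ravikumar et al. (2011). The quantity $\mathbb EZ^2$ is a soft thresholding risk at zero, as in Donoho and Johnstone (1994). Our contribution is to combine them into a shorter proof.

### 3.2 Discussion on the tuning parameters

This subsection is not used in the proofs. It shows that the normalization of (1), a lower bound on $\Lambda_1$, and the condition on $\varepsilon$ in Theorem 2 cannot be dropped.

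Take $T=1$, $w_1=1$ and a fixed $\varepsilon>0$. Let $\Omega_0$ equal the identity except for $\omega_{0,12}=\omega_{0,21}=1/2$. Since $f$ is Lipschitz with constant $f'(\varepsilon)$, the inverse $\hat\Sigma$ of any local minimizer satisfies

$$
|S_{jk}-\hat\Sigma_{jk}|\le\lambda f'(\varepsilon)\qquad(j\ne k).\tag{4}
$$

*The size of $\lambda$.* Suppose that $p\to\infty$, $r_n\to0$ and $\lambda f'(\varepsilon)\le h/4$. Fix $j\ge3$ and condition on the observations of variable $j$. The entries $S_{jk}$ with $k\ge3$, $k\ne j$, are then independent $N(0,S_{jj}/n)$. When $S_{jj}\ge1/2$, each exceeds $h/2$ in absolute value with probability at least $p^{-1/4-o(1)}$. So row $j$ has at least $\sqrt p$ such entries with probability tending to one. By Markov's inequality, the probability that at least $p/2$ rows do so also tends to one. On that event, (4) gives

$$
\|\hat\Sigma-\Sigma_0\|_F^2\ge p^{3/2}h^2/32\gg r_n^2 .
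$$

By the resolvent identity, no local minimizer attains the rate $r_n$. This applies when $\lambda=\Lambda_1h$ and $\Lambda_1$ is small. It applies for every $\Lambda_1$ if the likelihood keeps the factor $n/2$, which amounts to replacing $\lambda$ by $2\lambda/n$.

*The size of $\varepsilon$.* Take $p=3$, $\lambda=\Lambda_1h$ with $\Lambda_1$ satisfying (3), and $\eta_n=1/n$. All hypotheses of Theorem 2 hold except the one on $\varepsilon$. If $\hat\omega_{13}=\hat\omega_{23}=0$, then $\hat\Sigma_{13}=0$, and (4) gives $\sqrt n|S_{13}|\le\Lambda_1f'(\varepsilon)\sqrt{\log3}$. By the central limit theorem, this event has limiting probability below one.

For the bridge penalty, in contrast, a local minimizer with rate $r_n$ exists for every $\lambda>0$ below the upper bound. Minimize $Q$ over the members of $\mathcal B$ that vanish on $\mathbf A$, in the manner of the oracle estimator of Fan and Li (2001). The proof of Proposition 1 then holds for every $\tau\ge0$, and the rate follows as in Theorem 1. When its error is below $\rho$, this point is also a local minimizer of $Q$. Indeed, at a nearby $\Omega$, setting the entries on $\mathbf A$ to zero changes the likelihood by $O(\sum_{\mathbf A}|\omega_{jk}|_1)$ and lowers the penalty by the larger amount $\lambda\sum_{\mathbf A}|\omega_{jk}|_1^{1-\nu}$.

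## 4 Conclusion

We have derived the consistency theorem of Chun et al. from one directional derivative and one scalar moment bound. The argument treats the three penalties together and gives explicit constants. Like the original theorem, the result is local. It does not show that the global minimizer, or the output of a particular algorithm, lies in $\mathcal B$.

## References

Bickel PJ, Levina E. Regularized estimation of large covariance matrices. Annals of Statistics. 2008; 36:199–227.

Chun H, Zhang X, Zhao H. Gene regulation network inference with joint sparse Gaussian graphical models. Journal of Computational and Graphical Statistics. 2015; 24:954–974.

Donoho DL, Johnstone IM. Ideal spatial adaptation by wavelet shrinkage. Biometrika. 1994; 81:425–455.

Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. Journal of the American Statistical Association. 2001; 96:1348–1360.

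Guo J, Levina E, Michailidis G, Zhu J. Joint estimation of multiple graphical models. Biometrika. 2011; 98:1–15.

Janková J, van de Geer S. Inference in high-dimensional graphical models. 2018. arXiv:1801.08512.

Lam C, Fan J. Sparsistency and rates of convergence in large covariance matrix estimation. Annals of Statistics. 2009; 37:4254–4278.

Loh P-L, Wainwright MJ. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. Journal of Machine Learning Research. 2015; 16:559–616.

Ravikumar P, Wainwright MJ, Raskutti G, Yu B. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. Electronic Journal of Statistics. 2011; 5:935–980.

Rigollet P, Hütter J-C. High-dimensional statistics. 2023. arXiv:2310.19244.

Rothman AJ, Bickel PJ, Levina E, Zhu J. Sparse permutation invariant covariance estimation. Electronic Journal of Statistics. 2008; 2:494–515.

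Sun Q, Tan KM, Liu H, Zhang T. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. 2017. arXiv:1706.01158.

Tugnait JK. Multi-attribute graph estimation with sparse-group non-convex penalties. 2025. arXiv:2505.11984.

## Appendix

### Proof of Proposition 1

Let $\Delta=\hat\Omega-\Omega_0$, with entries $\delta^t_{jk}$, and let $\hat\Sigma^t=(\hat\Omega^t)^{-1}$. The segment $\hat\Omega-u\Delta$, $0\le u\le1$, lies in $\mathcal B$. We take the right derivative at $u=0$ of each term of $Q(\hat\Omega-u\Delta)$.

The $t$th likelihood term has derivative $-w_t\operatorname{tr}\{(S^t-\hat\Sigma^t)\Delta^t\}$. We have

$$
S^t-\hat\Sigma^t=W^t+\Sigma_0^t\Delta^t\hat\Sigma^t\tag{5}
$$

and, by condition 1 and (2),

$$
\operatorname{tr}(\Sigma_0^t\Delta^t\hat\Sigma^t\Delta^t)=\big\|(\Sigma_0^t)^{1/2}\Delta^t(\hat\Sigma^t)^{1/2}\big\|_F^2\ge\frac{\|\Delta^t\|_F^2}{2\xi_2^2}.
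$$

On $\mathbf A$, the penalty term is $\lambda f((1-u)|\delta_{jk}|_1)$. It vanishes identically if $|\delta_{jk}|_1=0$. Otherwise $0<|\delta_{jk}|_1\le x_0$, and its derivative is $-\lambda f'(|\delta_{jk}|_1)|\delta_{jk}|_1\le-\tau|\delta_{jk}|_1$.

On $\mathbf E$, the argument of $f$ is at least $\xi_3/2$ and is piecewise linear in $u$ with slope at most $|\delta_{jk}|_1$. So the penalty term has right derivative at most $\lambda K|\delta_{jk}|_1$.

These derivatives have a nonnegative sum, because $\hat\Omega$ is a local minimizer on $\mathcal B$. Therefore

$$
\begin{aligned}
\frac{w}{2\xi_2^2}\|\Delta\|_F^2
&\le\sum_{t,j,k}|W^t_{jk}||\delta^t_{jk}|-\tau\sum_{\mathbf A}|\delta_{jk}|_1+\lambda K\sum_{\mathbf E}|\delta_{jk}|_1\\
&\le\sum_{t,j,k}(|W^t_{jk}|-\tau)_+|\delta^t_{jk}|+\tau\sum_{(j,k)\notin\mathbf A}|\delta_{jk}|_1+\lambda K\sum_{\mathbf E}|\delta_{jk}|_1\\
&\le\left\{Z+\tau\sqrt{T(p+q)}+\lambda K\sqrt{Tq}\right\}\|\Delta\|_F .
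\end{aligned}
$$

The last step is the Cauchy–Schwarz inequality, since $p+q$ pairs lie outside $\mathbf A$. If $\Delta\neq0$, dividing by $\|\Delta\|_F$ gives the claim, and if $\Delta=0$ there is nothing to prove. ∎

### Lemma 1

*Assume condition 1 and $h\le1/4$. Put $s=nh$ and $\tau=3h/\xi_1$. Then*

$$
\mathbb E\,e^{s\xi_1|W^t_{jk}|}\le2p^2\quad\text{for all }t,j,k,\qquad\text{and}\qquad\mathbb EZ^2\le\frac{3Tp}{\xi_1^2n}.
$$

**Proof.** Fix $t,j,k$, and let $m=n_t$ and $X\sim N_p(0,\Sigma_0^t)$. Write $X_jX_k=Y_+^2-Y_-^2$, where $Y_\pm=(X_j\pm X_k)/2$. The variances $a_\pm$ of $Y_\pm$ satisfy $a_++a_-=(\Sigma^t_{0,jj}+\Sigma^t_{0,kk})/2\le1/\xi_1$. Averaging over the sample gives

$$
W^t_{jk}=a_+U_+-a_-U_-,
$$

where each $U_\pm$ is distributed as $U=\chi^2_m/m-1$. (The second term is absent if $j=k$.) Thus $\xi_1|W^t_{jk}|$ is at most a convex combination of $|U_+|$ and $|U_-|$.

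Let $y=\pm2s/m$. Then $|y|\le1/2$, so $-y-\log(1-y)\le y^2$, and

$$
\mathbb Ee^{\pm sU}=\exp\left\{\frac m2\big(-y-\log(1-y)\big)\right\}\le e^{2s^2/m}\le p^2 .
$$

By convexity of the exponential, $\mathbb Ee^{s\xi_1|W^t_{jk}|}\le\mathbb Ee^{s|U|}\le2p^2$.

Next, $x_+^2\le e^x$ for all real $x$, and $s\xi_1\tau=3\log p$. Hence

$$
(s\xi_1)^2\,\mathbb E(|W^t_{jk}|-\tau)_+^2\le2p^2\cdot p^{-3}.
$$

Sum over the $Tp^2$ entries and use $s^2=n\log p\ge2n/3$. ∎

### Proof of Theorem 1

Take $\tau=3h/\xi_1$. For large $n$ we have $h\le1/4$, and (3) gives $\tau\le\lambda f'(x_0)$. So Proposition 1 and Lemma 1 apply. The lemma gives $\mathbb EZ\le3\sqrt T\,r_n/\xi_1$, and the upper bound on $\lambda$ gives $\lambda\sqrt q\le\Lambda_2r_n$. Hence

$$
\mathbb ER\le\frac{2\xi_2^2\sqrt T}{w}\left(\frac6{\xi_1}+K\Lambda_2\right)r_n .
$$

By Markov's inequality, $R=O_p(r_n)$. The minimizer $\hat\Omega$, and every local minimizer of $Q$ in $\mathcal B$, therefore satisfies

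$$
\sum_t\|\hat\Omega^t-\Omega_0^t\|_F\le\sqrt T\,R=O_p(r_n).
$$

Since $\rho$ is fixed and $r_n\to0$, we have $P(R<\rho)\to1$. On this event $\hat\Omega$ lies in the interior of $\mathcal B$, so it is a local minimizer of (1). ∎

### Proof of Theorem 2

The assertion on $\mathbf E$ is contained in (2). For $\mathbf A$, work on the event $R<\rho$, and suppose that $\hat\omega^t_{jk}\ne0$ for some $t$ and some $(j,k)\in\mathbf A$. The derivative of $Q$ in the coordinate $\omega^t_{jk}=\omega^t_{kj}$ exists and vanishes at $\hat\Omega$, so

$$
\lambda f'(|\hat\omega_{jk}|_1)=w_t\,|(S^t-\hat\Sigma^t)_{jk}|.
$$

Since $|\hat\omega_{jk}|_1\le\sqrt TR$, it follows from (5) and (2) that

$$
f'(\sqrt TR)\le\frac1\lambda\left(\max_{t,j,k}|W^t_{jk}|+\frac2{\xi_1^2}\max_t\|\hat\Omega^t-\Omega_0^t\|\right).\tag{6}
$$

Lemma 1 and a union bound give $P(\max|W^t_{jk}|>vh/\xi_1)\le2Tp^{4-v}$ for $v>0$, so $\max|W^t_{jk}|=O_p(h)$. The right side of (6) is therefore $O_p\{(h+\sqrt{\eta_n})/\lambda\}=O_p(1)$. The left side equals $c_\nu\max(\sqrt TR,\varepsilon)^{-\nu}$, which tends to infinity in probability. Thus the probability of (6), and with it the probability of any false edge, tends to zero. ∎
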